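# The spectral gap of a matroid with one knapsack constraint, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Take the independent sets of any matroid on $n$ elements that satisfy one knapsack constraint with non-negative weights, and join two of them when they differ in one element. We prove that this graph has Laplacian spectral gap $\Omega(1/(n\log^4 n))$. For the bases of a matroid of rank $r$ that satisfy one linear inequality, joined by single exchanges, the gap is $\Omega(1/(r(n-r)\log^4 n))$. Both bounds are optimal in the worst case up to logarithmic factors, the second when $r$ and $n-r$ are at least $4\log_2 n+2$. They give edge expansion bounds for the corresponding polyhedra and mixing bounds for the natural random walks.

## 1 Problem statement and definitions

Let $\mathcal M$ be the family of independent sets of a matroid on a set $E$ of $n\ge2$ elements. Let $r(\cdot)$ be its rank function, $r=r(E)$ its rank and $\mathcal B$ its family of bases. Each element $i$ has a weight $a_i$, and $a(J)=\sum_{i\in J}a_i$. For a capacity $b$ we study
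$$H=\{J\in\mathcal F: a(J)\le b\}$$
in two cases.

* **Independent set case.** Here $\mathcal F=\mathcal M$ and the weights are non-negative reals. Two sets are *neighbours* if they differ in one element. We put $\Delta=n$.
* **Base case.** Here $\mathcal F=\mathcal B$ and the weights are arbitrary reals. Two bases are *neighbours* if they differ by one exchange. We put $\Delta=r(n-r)$.

Thus $\Delta$ is the number of moves that can be tried from a solution. Let $P_H$ be the convex hull of the characteristic vectors of $H$. Neighbours span an edge of the cube or of the hypersimplex, and hence an edge of $P_H$.

For $f:H\to\mathbb R$ define
$$\mathcal E(f)=\sum_{\{I,J\}\subseteq H\text{ neighbours}}(f(I)-f(J))^2,\qquad \sigma(f)^2=\min_{c\in\mathbb R}\sum_{J\in H}(f(J)-c)^2 .$$
When $|H|\ge2$, the *spectral gap* $\gamma(H)$ is the minimum of $\mathcal E(f)/\sigma(f)^2$ over non-constant $f$. Taking $f$ to be an indicator shows that
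$$\text{at least }\gamma(H)|U|/2\text{ neighbour pairs leave any }U\subseteq H\text{ with }|U|\le|H|/2. \tag{1}$$

Matroidal Knapsack problems were treated by Lagrangean relaxation in [5]. The note [1] began the study of $P_H$ in the independent set case. Its cuts show that the inequalities of the matroid polyhedron and of the knapsack polyhedron together do not describe $P_H$. We ask the companion question for the graph: how much connectivity survives the intersection?

Each constraint alone has been studied in depth. Anari, Liu, Oveis Gharan and Vinzant [2] proved that basis exchange graphs have edge expansion at least one. The spectral gap for the independent sets of a matroid is bounded in [6].

For a knapsack alone, Morris and Sinclair [11] proved that the add/delete walk mixes in $O(n^{9/2+\varepsilon})$ steps, and gave a nearly quadratic lower bound. A cubic bound is announced in the preprint [9], and [7] lists closing the gap as open. The bound of [7] for monotone families is proportional to their density in the cube, which here can be exponentially small. For a general matroid together with a knapsack, I know of no published inverse polynomial bound.

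We prove that in both cases
$$\gamma(H)\ \ge\ \frac{\kappa}{\Delta\log^4 n},$$
where $\kappa>0$ is an absolute constant. Section 3 gives examples with $\gamma(H)=O(\log n/\Delta)$, subject in the base case to $\min(r,n-r)\ge4\log_2n+2$. In particular, the worst relaxation time of the add/delete walk over all matroids and knapsacks is $n^2$ up to logarithmic factors.

The proof replaces the knapsack constraint by a Lagrangean penalty $e^{-\lambda(a(J)-b)}$. For each multiplier $\lambda$ we approximate the gradient of $f$ by the gradient of a function $G_\lambda$ defined on the whole matroid. Up to errors controlled by $\mathcal E(f)$, the function $G_0$ is constant, and $G_\lambda-f$ is constant on $H$ for large $\lambda$. For bounded $f$, we pass from one end to the other with only $O(\log^2n)$ multipliers. Branching on variables then removes the boundedness assumption.

## 2 Variance inequalities for Matroidal Knapsack problems

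**2.1** Throughout this section $H$ is non-empty. In the lemmas, $n$ may be any integer with $n\ge\max(2,|E|)$. We write $H^\downarrow$ for the family of subsets of members of $H$. We put $D=n$ in the independent set case and $D=nr$ in the base case.

An *arc* is a pair $(J,i)$ with $i\in J\in\mathcal M$, and a *form* is a real function on arcs. For a function $F$ on $\mathcal M$, a form $\omega$ and distinct $i,j\in J$, put
$$dF(J,i)=F(J)-F(J-i),\qquad \nabla_j\omega(J,i)=\omega(J,i)-\omega(J-j,i),$$
$$d\omega(J,i,j)=\nabla_j\omega(J,i)-\nabla_i\omega(J,j).$$
Then $ddF=0$.

For $\lambda\ge0$ let $\mu_\lambda(J)=e^{-\lambda(a(J)-b)}$. Notice that
$$\mu_\lambda\ge1\ \text{ on }H,\qquad \mu_\lambda\le1\ \text{ on }\mathcal F\setminus H. \tag{2}$$
We use the seminorms
$$\|F\|_\lambda^2=\sum_{J\in\mathcal F}\mu_\lambda(J)F(J)^2,\qquad \|\omega\|_\lambda^2=\sum_{J\in\mathcal F}\mu_\lambda(J)\sum_{i\in J}\omega(J,i)^2 .$$
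We define $\|d\omega\|_\lambda^2$ in the same way, summing over unordered pairs $\{i,j\}\subseteq J$.

The first lemma concerns the matroid alone. Inequality (3) is known [2, 6]. The proof is a Bochner identity in the style of [3]; the operator behind it is also used for matroids by Leake and Li [10].

**Lemma 2.2** For every function $F$, every form $\omega$ and every $\lambda\geq 0$,
$$\min_{c\in\mathbb R}\|F-c\|_\lambda\le\|dF\|_\lambda, \tag{3}$$
$$\min_{G}\|\omega-dG\|_\lambda\le\|d\omega\|_\lambda . \tag{4}$$

**Proof:** First let $\mathcal F=\mathcal M$, and use the weights $z^J=\prod_{i\in J}z_i$ for an arbitrary positive vector $z$. The adjoint of $F\mapsto dF$ is
$$\delta\omega(I)=\sum_{i\in I}\omega(I,i)-\sum_{j\notin I,\ I+j\in\mathcal M}z_j\,\omega(I+j,j).$$
The elements $j$ in the second sum are the non-loops of $\mathcal M/I$. Two of them can be added to $I$ together exactly when they lie in different parallel classes of $\mathcal M/I$. With $C$ ranging over these classes, put
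$$R=\sum_{I}z^I\sum_C\Big(\sum_{j\in C}z_j\,\omega(I+j,j)\Big)^2\ge0 .$$
Expanding the square gives the following, where the inner sum is over ordered pairs in $J$:
$$\|\delta\omega\|^2=\|\omega\|^2+R+\sum_Jz^J\sum_{i\ne j}\Big[\omega(J,i)\omega(J,j)-2\omega(J-j,i)\omega(J,j)+\omega(J-j,i)\omega(J-i,j)\Big].$$
The inner sum equals $\sum_{i\ne j}\nabla_j\omega(J,i)\nabla_i\omega(J,j)$, which cancels the cross terms of $\|d\omega\|^2$. Hence
$$\|\delta\omega\|^2+\|d\omega\|^2=\|\omega\|^2+R+\sum_Jz^J\sum_{i\ne j}\big(\nabla_j\omega(J,i)\big)^2\ \ge\ \|\omega\|^2. \tag{5}$$

If $\delta dF=\theta F$ with $\theta>0$ and $F\neq0$, then (5) for $\omega=dF$ gives $\theta^2\ge\theta$. The kernel of $\delta d$ consists of the constants, so (3) follows.

If $G$ minimizes $\|\omega-dG\|$, then $\rho=\omega-dG$ satisfies $\delta\rho=0$ and $d\rho=d\omega$. So (5) for $\rho$ gives (4). The choice $z_i=e^{-\lambda a_i}$ settles the independent set case.

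For the base case take $z_i=te^{-\lambda a_i}$ and multiply the squared inequalities by $t^{-r}e^{\lambda b}$. On the left, discard the terms with $J\notin\mathcal B$. On the right, these terms vanish as $t\to\infty$. $\square$

**Assumption 2.3**

(a) The minimum of $a(J)$ over $\mathcal F$ is $b-1$, and the maximum is at most $b-1+n^2$.

(b) $H$ contains a family $\mathcal F_0$ consisting of all independent sets (in the base case, all bases) of some matroid. Every $J\in H\setminus\mathcal F_0$ has a neighbour $J'\in H$ with $a(J')\le a(J)-n^{-3}$.

**Lemma 2.4** Either $H$ is itself the family of independent sets (in the base case, of bases) of a matroid, or Assumption 2.3 can be met by changing the matroid and scaling the constraint, without changing $H$.

**Proof:** In the independent set case, delete the elements with $a_i>b$. If $b=0$, the first alternative holds. Otherwise scale so that $b=1$. Let $\mathcal F_0$ be the restriction of $\mathcal M$ to the elements with $a_i\le1/n$, and obtain $J'$ by removing a heavier element.

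In the base case, let $v_1<\dots<v_s$ be the distinct weights and let $E_t=\{i:a_i\le v_t\}$. For a base $B_0$ of minimum weight and any base $B$,
$$a(B)-a(B_0)=\sum_{t<s}(v_{t+1}-v_t)\big(r(E_t)-|B\cap E_t|\big).$$
For $g\ge0$, let $\mathcal B(g)$ consist of the bases with $|B\cap E_t|=r(E_t)$ whenever $v_{t+1}-v_t>g$. These are the bases of a direct sum of minors. The difference $a(B)-a(B_0)$ is at most $n^2g$ on $\mathcal B(g)$, and it exceeds $g$ outside $\mathcal B(g)$.

If $b=a(B_0)$, then $H=\mathcal B(0)$. Otherwise scale so that $b-a(B_0)=1$. Then $\mathcal B(n^{-2})\subseteq H\subseteq\mathcal B(1)$, and we take $\mathcal F=\mathcal B(1)$ and $\mathcal F_0=\mathcal B(n^{-2})$.

Let $B\in H\setminus\mathcal F_0$. By Brualdi's theorem [4] there is a bijection $\phi:B\setminus B_0\to B_0\setminus B$ such that every $B-i+\phi(i)$ is a base. The savings of these at most $n$ exchanges add up to $a(B)-a(B_0)>n^{-2}$. So one of them saves at least $n^{-3}$. $\square$

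Put $\Lambda=3n^4$. The next lemma finds a multiplier for which the relaxation overcounts $H$ only polynomially.

**Lemma 2.5** Under Assumption 2.3 there is $\lambda_*\in[0,\Lambda]$ with $\mu_{\lambda_*}(\mathcal F)\le4n^2|H|$.

**Proof:** If $|H|\ge|\mathcal F|/2$, take $\lambda_*=0$. Otherwise note that
$$\mu_\Lambda(H)\ge e^\Lambda\ge2^n\ge\mu_\Lambda(\mathcal F\setminus H).$$
By continuity, some $\lambda_*$ gives $H$ exactly half of the total weight.

Apply (3) to the indicator $F$ of $H^\downarrow$. The square of the left side is $\mu_{\lambda_*}(\mathcal F)/4$. An arc $(J,i)$ contributes to the right side only if $J\in\mathcal F\setminus H$ and $J-i\in H^\downarrow$. There are at most $n^2|H|$ such arcs, and each has weight at most one by (2). $\square$

We now extend the gradient of $f$ by zero. This is the only step that costs a power of $n$ in the final bound.

**Lemma 2.6** Every $f:H\to[0,1]$ has an extension $f:H^\downarrow\to[0,1]$ with the following property. Let $\eta(J,i)=df(J,i)$ if $J\in H^\downarrow$, and $\eta(J,i)=0$ otherwise. Then $|\eta|\le1$ and
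$$\|\eta\|_0^2\le2\,\mathcal E(f),\qquad \|d\eta\|_\lambda^2\le4D\,\mathcal E(f)\quad\text{for all }\lambda\ge0. \tag{6}$$

**Proof:** For any extension, $d\eta$ vanishes at $J\in H$. At $J\in\mathcal F\setminus H$ we have $d\eta(J,i,j)=\eta(J-i,j)-\eta(J-j,i)$. Therefore, by (2),
$$\|d\eta\|_\lambda^2\le2\sum_{J\in\mathcal F\setminus H}\ \sum_{i\ne j}\eta(J-i,j)^2 . \tag{7}$$
Each arc occurs at most $n$ times in this sum. In the independent set case $H^\downarrow=H$ and $\|\eta\|_0^2=\mathcal E(f)$, so (6) follows.

In the base case, fix an order of $E$ by non-decreasing weight. Let $I^*$ be the greedy completion of an independent set $I$ to a base. It has minimum weight among the bases containing $I$, so $I^*\in H$ for $I\in H^\downarrow$. Define $f(I)=f(I^*)$. For $B\in H$, the base $(B-i)^*$ is $B$ or a neighbour of $B$ that determines $i$. This gives the first bound in (6).

For the second bound, let $I\in H^\downarrow$ have $r-1$ elements and let $j\in I$. Let $\{p,q\}$ be the greedy base of the rank two matroid $\mathcal M/(I-j)$, with $p$ chosen first. In this matroid the greedy completion of $\{j\}$ is $\{j,q\}$ if $j$ is equal or parallel to $p$, and it is $\{j,p\}$ otherwise.

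Hence $I^*$ and $(I-j)^*$ are equal or neighbours. If they are neighbours, the ordered pair determines $j$ as the element of $I^*\setminus(I-j)^*$, and it leaves at most $r$ choices for $I$. Thus the sum of $\eta(I,j)^2$ over all such arcs is at most $2r\,\mathcal E(f)$, and (7) gives (6). $\square$

For this $\eta$, choose $G_\lambda$ minimizing $\|\eta-dG\|_\lambda$ and put $\rho_\lambda=\eta-dG_\lambda$. By (4) and (6),
$$\|\rho_\lambda\|_\lambda^2\le4D\,\mathcal E(f). \tag{8}$$
We also need a pointwise bound. It may be crude, because only its logarithm will matter.

**Lemma 2.7** Under Assumption 2.3, $|\rho_\lambda(J,i)|\le14n^7$ for all $0\le\lambda\le\Lambda$ and all arcs with $J\in\mathcal F$.

**Proof:** Write $G=G_\lambda$. In the independent set case put $Q=\delta d$, with $z_i=e^{-\lambda a_i}\le1$. The minimality of $G$ gives $QG=\psi$, where $\psi=\delta\eta$ satisfies $|\psi|\le n$.

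In the base case, for an independent set $I$ of size $r-1$, let $\mathrm{Av}_I$ denote the $\mu_\lambda$-average over the bases $I+j$. When applied to $\eta$, it averages $\eta(I+j,j)$. Varying $G(I)$ gives
$$G(I)=\mathrm{Av}_IG-\mathrm{Av}_I\eta. \tag{9}$$
Varying $G(B)$ for a base $B$ then gives
$$QG(B):=\sum_{i\in B}\big(G(B)-\mathrm{Av}_{B-i}G\big)=\sum_{i\in B}\big(\eta(B,i)-\mathrm{Av}_{B-i}\eta\big)=:\psi(B),$$
and $|\psi|\le2n$.

In both cases $-Q$ generates a Markov chain on $\mathcal F$ that is reversible for $\pi=\mu_\lambda/\mu_\lambda(\mathcal F)$. By (3) its spectral gap is at least one; in the base case, apply (3) with $F(I)=\mathrm{Av}_IF$. Assumption 2.3(a) gives $\min\pi\ge2^{-n}e^{-\Lambda n^2}\ge e^{-4n^6}$. Since $\psi=QG$ has mean zero,
$$\max|e^{-tQ}\psi|\le2n\min\big(1,\ e^{2n^6-t}\big).$$
Integrating over $t\ge0$ shows that on $\mathcal F$ the function $G$ is within $2n(1+2n^6)$ of its mean. Using (9) in the base case, we obtain $|\rho_\lambda|\le2+4n(1+2n^6)\le14n^7$. $\square$

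The next lemma treats the two ends of the range of multipliers. We apply the seminorm $\sigma$ to any function defined on $H$ by restricting it to $H$.

**Lemma 2.8** Under Assumption 2.3, $\sigma(G_0)\le\|\eta\|_0$ and $\sigma(f-G_\Lambda)\le3\|\rho_\Lambda\|_\Lambda$.

**Proof:** The form $dG_0$ is an orthogonal projection of $\eta$. So (3) gives $\sigma(G_0)\le\|dG_0\|_0\le\|\eta\|_0$.

Now let $u=f-G_\Lambda$ on $H^\downarrow$, and let $Y=\|\rho_\Lambda\|_\Lambda^2$. On the arcs with $J\in H$ we have $du=\rho_\Lambda$. By (3) for the matroid of $\mathcal F_0$, there is a constant $c$ with $\sum_{\mathcal F_0}\mu_\Lambda(u-c)^2\le Y$. Put $X=\sum_H\mu_\Lambda(u-c)^2$.

Let $J\in H\setminus\mathcal F_0$, and let $J'$ be its neighbour from Assumption 2.3(b). In the base case $J'=J-i+j$ and
$$u(J)-c=du(J,i)-du(J',j)+(u(J')-c).$$
In the independent set case $J'=J-i$ and the middle term is absent.

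We have $\mu_\Lambda(J)\le e^{-3n}\mu_\Lambda(J')$. Each $J'$ arises from at most $n^2$ sets $J$, and $n^2e^{-3n}\le1/6$. Squaring and summing gives
$$X\le Y+3\,(Y+Y/6+X/6).$$
Hence $X\le9Y$, and $\sigma(u)^2\le X$ by (2). $\square$

We can now join the two ends.

**Lemma 2.9** There is an absolute constant $C_1$ such that, for every non-empty $H$ and every $f:H\to[0,1]$,
$$\sigma(f)^2\le C_1D\log^4n\cdot\mathcal E(f)+\frac{|H|}{256\,n}. \tag{10}$$

**Proof:** We may suppose $|H|\ge2$, so $D\ge2$. If the first alternative of Lemma 2.4 holds, take $\mathcal F=H$. Then (3) and (6) give $\sigma(f)^2\le2\mathcal E(f)$. So suppose that Assumption 2.3 holds. Let $K=C_0\log n\ge1$, where $C_0$ is a large constant.

Call a pair $\lambda,\lambda'\in[0,\Lambda]$ a *step* if $\lambda$ lies in the closed interval between $\lambda_*$ and $\lambda'$, and
$$|\lambda'-\lambda|\le\max\big(n^{-2},\ |\lambda-\lambda_*|/K\big).$$

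1) For every step and every $J\in\mathcal F$,
$$\mu_\lambda(J)\le e\,\mu_{\lambda'}(J)+e^{-K}\mu_{\lambda_*}(J). \tag{11}$$
Indeed, put $x=(\lambda'-\lambda)(a(J)-b)$, so that $\mu_\lambda(J)=e^x\mu_{\lambda'}(J)$. If $x\le1$, we are done. If $x>1$, then $|\lambda'-\lambda|>n^{-2}$, because $|a(J)-b|\le n^2$. Therefore $\lambda-\lambda_*$ has the sign of $\lambda'-\lambda$ and is at least $K$ times as large in absolute value. This gives $(\lambda-\lambda_*)(a(J)-b)>K$, so $\mu_\lambda(J)\le e^{-K}\mu_{\lambda_*}(J)$.

2) Multiply (11) by $\rho_{\lambda'}(J,i)^2$ and sum over the arcs with $J\in\mathcal F$. By (8) and Lemmas 2.5 and 2.7,
$$\|\rho_{\lambda'}\|_\lambda^2\le4eD\,\mathcal E(f)+784\,n^{17}e^{-K}|H|=:\xi^2 .$$
Also $\|\rho_\lambda\|_\lambda\le\xi$ by (8). Since $d(G_\lambda-G_{\lambda'})=\rho_{\lambda'}-\rho_\lambda$, inequalities (2) and (3) give
$$\sigma(G_\lambda-G_{\lambda'})\le2\xi .$$

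3) Move from $\lambda_*$ to $0$, and from $\lambda_*$ to $\Lambda$, by steps of maximum length. In each direction, every step except the last is limited only by the displayed bound on $|\lambda'-\lambda|$. The first such step reaches distance $n^{-2}$ from $\lambda_*$, and each later one multiplies the distance by at least $1+1/K$. So the total number of steps is $m=O(K\log n)$.

Lemma 2.8 and the triangle inequality give
$$\sigma(f)\le\sigma(G_0)+\sigma(G_\Lambda-G_0)+\sigma(f-G_\Lambda)\le\xi+2m\xi+3\xi .$$
Hence $\sigma(f)^2=O(C_0^2\log^4n)\,\xi^2$, with an absolute implied constant. The coefficient of $|H|$ in this bound is $O(C_0^2\,n^{17-C_0}\log^4n)$. For $C_0$ large enough, it is at most $1/(256n)$ for every $n\ge2$. $\square$

Inequality (10) is a weak Poincaré inequality in the sense of [12], and it says nothing about very small subsets of $H$. However, it remains true after fixing variables. We remove its error term by combining this fact with two classical devices: a Calderón–Zygmund stopping rule and Maz'ya's dyadic truncation. This gives our main theorem.

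**Theorem 2.10** There is an absolute constant $\kappa>0$ with the following property. For every matroid of rank $r$ on $n\ge2$ elements, and every single constraint $a(J)\le b$ with $|H|\ge2$:

(a) in the independent set case, with non-negative weights, $\displaystyle\gamma(H)\ge\frac{\kappa}{n\log^4n}$;

(b) in the base case, with real weights, $\displaystyle\gamma(H)\ge\frac{\kappa}{r(n-r)\log^4n}$.

**Proof:** In the base case we may suppose $r\le n/2$. Otherwise pass to the dual matroid, with weights $-a$ and capacity $b-a(E)$; this gives an isomorphic graph. Thus $D\le2\Delta$ in both cases. Put $A=C_1D\log^4n$. We show that $\sigma(f)^2\le128A\,\mathcal E(f)$ for every $f$.

1) A *cell* is a non-empty family $C=\{J\in H:S\subseteq J,\ J\cap T=\emptyset\}$. After removing $S$ from its members, it is an instance of the same kind for the minor $(\mathcal M/S)\setminus T$, with capacity $b-a(S)$. Hence (10) holds in every cell, with the same $n$ and $A$. We write $\sigma_C$ and $\mathcal E_C$ for the quantities computed in $C$.

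A cell with at least two members can be split into two cells, each containing at least a fraction $1/(4n)$ of it. To see this, let $p_i$ be the fraction of its members containing $i$. Two independent uniform members differ with probability at least $1/2$, so $\sum_i2p_i(1-p_i)\ge1/2$. Branch on an element with $p_i(1-p_i)\ge1/(4n)$.

2) Subtract a median from $f$, and treat its positive and negative parts separately. Their energies add up to at most $\mathcal E(f)$. So it suffices to prove $\sum_Hf^2\le128A\,\mathcal E(f)$ when $f\ge0$ and $f$ vanishes on at least half of $H$.

For $k\in\mathbb Z$ let
$$U_k=\{f>2^k\},\qquad u_k=\min\big(1,\ \max(0,\,2^{1-k}f-1)\big).$$
Then $u_k=1$ on $U_k$ and $u_k=0$ outside $U_{k-1}$. We have $f=\sum_k2^{k-1}u_k$, and along any edge all the summands change in the same direction. Hence
$$\sum_k4^{k-1}\mathcal E(u_k)\le\mathcal E(f). \tag{12}$$

3) Fix $k$. Starting from $H$, split as in 1) every cell in which the density of $U_k$ is positive but less than $1/(64n)$. Such a cell has at least two members, so the process is well defined and terminates.

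Keep the final cells that meet $U_k$. They are disjoint and cover $U_k$. In each of them the density $p$ of $U_k$ is at least $1/(64n)$. Unless the cell is $H$ itself, we also have $p\le1/16$, because a split multiplies the density by at most $4n$.

Call such a cell $C$ *good* if $|U_{k-1}\cap C|\le|C|/2$. If $H$ itself is a final cell, it is good.

In a good cell, $u_k$ equals one on $p|C|$ members and zero on at least $|C|/2$ members. So $\sigma_C(u_k)^2\ge p|C|/2$. The error term in (10) is at most $p|C|/4$. Therefore
$$|U_k\cap C|\le4A\,\mathcal E_C(u_k).$$
In any other cell,
$$|U_k\cap C|\le|C|/16\le|U_{k-1}\cap C|/8 .$$
Adding over the cells gives
$$|U_k|\le4A\,\mathcal E(u_k)+|U_{k-1}|/8. \tag{13}$$

4) The sum $W=\sum_k4^k|U_k|$ is finite. By (12) and (13), $W\le16A\,\mathcal E(f)+W/2$. Finally, $\sum_Hf^2\le4W\le128A\,\mathcal E(f)$. $\square$

## 3 Bottlenecks in $H$

The following examples show that Theorem 2.10 is optimal up to a factor $O(\log^5n)$. The first is essentially the lower bound example of [11].

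**Example 3.1** Take the free matroid on $n\ge4$ elements, and let $s=\lceil\log_2n\rceil$. Give $s$ elements weight $1$ and the others weight $s$, and let $b=s$.

Then $H$ consists of the subsets of the light elements and the heavy singletons. Let $U$ consist of $\emptyset$ and the heavy singletons. We have $|U|=n-s+1\le2^s-1=|H\setminus U|$, and exactly $s$ neighbour pairs leave $U$. By (1),
$$\gamma(H)\le\frac{2s}{n-s+1}=O\Big(\frac{\log n}{n}\Big).$$

For bases the gap can be smaller by a further factor of order $n$, even for spanning trees.

**Example 3.2** Let $s=\lceil2\log_2n\rceil$, and suppose that $\min(r,n-r)\ge2s$. Put $p=r-s$ and $q=n-r-s$.

Take a path of $p$ edges of weight $0$, and join its ends by $q$ parallel edges of weight $s$. Attach $s$ new vertices, each by two parallel edges of weights $0$ and $1$. This multigraph has $n$ edges, and its cycle matroid has rank $r$. Let $b=s$.

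There is one spanning tree $B_0$ of weight zero. The other feasible trees are of two kinds:

* $pq$ trees obtained from $B_0$ by exchanging a path edge for an edge of weight $s$;
* $2^s-1$ trees that use some edges of weight $1$ and none of weight $s$.

Trees of different kinds are not neighbours. Let $U$ consist of $B_0$ and the trees of the first kind. Then $r(n-r)/4\le|U|\le|H|/2$, and exactly $s$ neighbour pairs leave $U$. By (1),
$$\gamma(H)\le\frac{8s}{r(n-r)}=O\Big(\frac{\log n}{r(n-r)}\Big).$$

## 4 Random walks on $P_H$

Consider the following walk on the vertices of $P_H$. With probability $1/2$ it stays where it is. Otherwise it chooses one of the $\Delta$ possible moves uniformly, and makes the move if the result lies in $H$. A step needs one independence test and one comparison with the capacity. The walk can start at $\emptyset$ or at a greedy base. Its *relaxation time* is the reciprocal of the spectral gap of its transition matrix.

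**Corollary 4.1** Under the hypotheses of Theorem 2.10:

(a) For every set $U$ of at most half the vertices of $P_H$, the number of edges of $P_H$ leaving $U$ is $\Omega(|U|/(\Delta\log^4n))$.

(b) The walk has relaxation time $O(\Delta^2\log^4n)$. In Examples 3.1 and 3.2 its relaxation time is $\Omega(\Delta^2/\log n)$.

(c) From any start, the walk is within total variation distance $\varepsilon$ of uniform after $O\big(\Delta^2\log^4n\cdot\log(|H|/\varepsilon)\big)$ steps. In the independent set case, for constant $\varepsilon$, this is $O(n^3\log^4n)$.

**Proof:** Part (a) follows from (1) and Theorem 2.10.

The transition matrix is the identity minus $1/(2\Delta)$ times the Laplacian of the neighbour graph. It is symmetric, has non-negative eigenvalues, and has spectral gap $\gamma(H)/(2\Delta)$. This gives (b). After $t$ steps the total variation distance is at most $\frac12\sqrt{|H|}\,e^{-t\gamma(H)/(2\Delta)}$, which gives (c). $\square$

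Fixing variables leaves an instance of the same kind. So, for rational data and a matroid given by an independence oracle, the standard reduction from counting to sampling [8] turns (c) into a fully polynomial randomized approximation scheme for $|H|$.

Three questions are not settled here. The bound (a) is nearly optimal for the edges used by the walk, but $P_H$ has other edges and may expand much better. The bound (c) from a worst start exceeds the relaxation time by the factor $\log|H|$, and we do not show that this factor is needed. Finally, the proof uses a single multiplier and does not determine the gap for several knapsack constraints.
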